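\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rE}{\mathbf{E}}
\newcommand{\rP}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}

\title{Two-sided bounds for the steady-state occupancy of\\ unsaturated processing networks via rumor spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks in which each task joins the shortest of boundedly many compatible queues, and the arrival and service rates per server are bounded above and below. We introduce a flexibility metric defined by the growth of a rumor on the compatibility graph. It determines the logarithm of the steady-state probability that a queue has at least $i$ tasks, up to constant factors that depend on neither $i$ nor the size and structure of the graph. The upper bound on this probability assumes that no server is saturated, which holds for instance in symmetric networks at every load below one. Under these assumptions, the occupancy of a growing network decays either geometrically or at least doubly exponentially. For symmetric networks with three compatible servers per task, the logarithm of the limiting occupancy has one of exactly three orders: $i$, $(1+\sqrt2)^i$ or $3^i$. The intermediate order arises when two replicas share a rack of fixed size and the third is in a random rack.

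\medskip
\noindent\emph{Key words:} load balancing in networks, compatibility graph, power of choice, rumor spreading.
\end{abstract}

\section{Introduction}

The delay in a data center depends strongly on how many servers each task can choose from; see the survey \cite{survey}. The usual measure of performance is the steady-state occupancy $q$, where $q(i)$ is the fraction of servers with at least $i$ tasks. In a large system with load $\rho<1$, random routing gives $q(i)=\rho^i$. Joining the shortest of $k\ge2$ randomly sampled queues gives $q(i)=\rho^{(k^i-1)/(k-1)}$ instead \cite{VDK,Mitz}.

In practice the candidate servers are fixed by the location of the data, and this is modeled by a compatibility graph between dispatchers and servers. Connectivity conditions under which a growing network behaves like a fully flexible one are given in \cite{MBL,BMW,WZS,RM1,RM2,ZMW}. Sparse graphs such as rings behave differently \cite{Turner,Gast}, and servers with skewed neighborhoods may saturate \cite{GBL}. Goldsztajn and Ferragut \cite{GF} proved that the occupancy cannot decay faster than geometrically if one of two degree-based flexibility metrics is bounded, assuming that the arrival rate of every dispatcher is bounded away from zero.

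These results describe the two extremes and leave open which feature of the graph governs the occupancy. It is not the degree of the dispatchers. Isolated groups of three servers and the Power-of-$3$ policy can both be represented by networks in which all the dispatchers have degree three, yet the first tail is geometric and the second is doubly exponential in the limit.

In this paper we identify the governing feature. Start a rumor at a server. In each round, every informed server picks a random compatible dispatcher and informs all the servers of that dispatcher. Let $M_i$ be the number of picks made in the first $i$ rounds. We prove that
\[
\bigl(\rE\,\e^{-M_i}\bigr)^{C}\le \E[q(i)]\le\bigl(\rE\,\e^{-M_i}\bigr)^{c}\quad\text{for all}\quad i\ge1,
\]
and that the same holds for each individual server. We assume that the degrees of the dispatchers are bounded, and that the rates per server are bounded above and below. The upper bound also assumes that every server is idle for a fraction of time bounded away from zero when the load is slightly increased. The constants $c,C>0$ depend only on the parameters in these assumptions. The degrees of the servers and the rates of individual dispatchers are otherwise unrestricted, and neither expansion nor a mean-field limit is needed.

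The rumor process involves no queues, and its analysis gives three consequences. First, under the above assumptions, no limiting occupancy lies between the geometric and doubly exponential regimes, and a single statistic of the arrival rates decides which regime occurs. Second, if the candidate servers are grouped in randomly chosen racks of fixed size, then the effective number of choices is the largest eigenvalue of an explicit matrix. For example, $b$ choices in one rack and one choice elsewhere are worth $1+\sqrt b$ choices. Third, symmetric networks with three choices per task fall into exactly three classes.

The closest earlier work, apart from \cite{GF}, concerns balls and bins. Kenthapadi and Panigrahy \cite{KP} bounded the maximum load on regular graphs. They also showed that choosing the least loaded bin in two groups of $k/2$ bins gives maximum load $(1-o(1))\log\log n/\log k$. Greenhill, Mans and Pourmiri \cite{GMP} obtained maximum load $\log_k\log n+O(1)$ on balanced hypergraphs where no pair of bins appears together too often, and \cite{BPSS} shows that greedy allocation can be far from optimal on irregular graphs. Our upper bound uses the witness method of \cite{Cole,Vocking,KP,GMP}. Those arguments typically prune the witness to a tree, whereas we keep all its overlaps, which produces the rumor process. To reach every load below one in steady state, we combine the witness with a bound on the probability that many servers are busy during prescribed time intervals.

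Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:mono} proves a comparison inequality for monotone functionals. Sections \ref{sec:lower} and \ref{sec:upper} prove the two bounds, and Section \ref{sec:cons} derives their consequences. Section \ref{sec:concl} concludes, and two auxiliary results are proved in Appendix \ref{app}.

\section{Model description}\label{sec:model}

We use the model of \cite{GF}. A \emph{network} consists of a finite bipartite graph $G=(D,S,E)$ without isolated nodes and positive rate functions $\lambda$ on $D$ and $\mu$ on $S$. We write $\N(\cdot)$ for neighborhoods and $\deg(\cdot)$ for degrees. Tasks reach each dispatcher $d\in D$ as an independent Poisson process of rate $\lambda(d)$. They join a shortest queue in $\N(d)$, with uniform tie-breaking. Server $u\in S$ works on one task at a time, and its service times are exponential with rate $\mu(u)$. The number of tasks at $u$ at time $t$ is $\bX(t,u)$.

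Dispatchers with the same neighborhood can be merged without changing $\bX$, so we assume throughout that \emph{distinct dispatchers have distinct neighborhoods}. The Power-of-$k$ policy on a compatibility graph is a special case, obtained by introducing one dispatcher for each set of servers that can be sampled.

The rate at which tasks would reach $u$ under uniformly random routing is
\[
a(u):=\sum_{d\in\N(u)}\frac{\lambda(d)}{\deg(d)}.
\]

\begin{definition}
Let $\kappa\ge2$ be an integer. A network is \emph{$\kappa$-bounded} if $\deg(d)\le\kappa$ for all $d\in D$, and $a(u),\mu(u)\in[1/\kappa,\kappa]$ for all $u\in S$.
\end{definition}

An \emph{automorphism} is a permutation of $S$ that preserves $\mu$ and maps the neighborhood of each dispatcher to that of a dispatcher with the same rate. A network is \emph{symmetric} if its automorphisms act transitively on $S$. In that case $a(u)=\rho\mu(u)$, where $\rho:=\sum_d\lambda(d)/\sum_u\mu(u)$ is the \emph{load}.

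\subsection{Steady-state occupancy and saturation}

By \cite[Theorem 2.5]{FC}, the Markov chain $\bX$ is ergodic if, for some $\rho<1$,
\begin{equation}\label{eq:stab}
\sum_{\N(d)\subset U}\lambda(d)\le\rho\sum_{u\in U}\mu(u)\quad\text{for all}\quad U\subset S.
\end{equation}
When $\bX$ is ergodic, we let $X$ have its stationary distribution. The \emph{steady-state occupancy} is $q(i):=|\{u\in S:X(u)\ge i\}|/|S|$. We write $\bX_\sigma$ and $X_\sigma$ for the corresponding objects when all the arrival rates are multiplied by $\sigma$.

\begin{definition}
Let $\sigma>1$ and $\delta\in(0,1)$, and suppose that $\bX_\sigma$ is ergodic. A server $u$ is \emph{saturated} if $\P(X_\sigma(u)=0)<\delta$. We denote the fraction of saturated servers by $\varsigma_G(\sigma,\delta)$. The network is \emph{$(\sigma,\delta)$-unsaturated} if this fraction is zero.
\end{definition}

The next proposition is proved in Appendix \ref{app}. Part (b) covers networks with boundedly many large classes of servers, throughout the interior of the stability region.

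\begin{proposition}\label{prop:unsat}
Let $\rho<1$ and $1<\sigma<1/\rho$.
\begin{enumerate}
\item[(a)] A network is $(\sigma,1-\sigma\rho)$-unsaturated if it is symmetric with load $\rho$, or if it satisfies $\sum_{d\in\N(u)}\lambda(d)\le\rho\mu(u)$ for all $u\in S$.
\item[(b)] Suppose that a $\kappa$-bounded network satisfies \eqref{eq:stab}, and that each orbit of its automorphism group contains at least $\eta|S|$ servers, where $\eta>0$. Then it is $(\sigma,\delta)$-unsaturated for some $\delta$ that depends only on $\kappa$, $\rho$, $\sigma$ and $\eta$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{sec:main}

For each server $v$, define a probability distribution on $\N(v)$ by
\[
p(v,d):=\frac{\lambda(d)}{a(v)\deg(d)}.
\]

\begin{definition}
The \emph{rumor process} started from $U_0=U\subset S$ evolves as follows. In round $t\ge0$, each $v\in U_t$ independently picks a dispatcher with law $p(v,\cdot)$, and $U_{t+1}$ is the union of the neighborhoods of the picked dispatchers. We write $\rP_U$ and $\rE_U$ for its law and expectation, and let $M_i:=|U_0|+\dots+|U_{i-1}|$. The \emph{flexibility} at level $i$ of the set $U$ and of the network are
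\[
\varphi(U,i):=-\log\rE_U\bigl[\e^{-M_i}\bigr]\quad\text{and}\quad\varphi_G(i):=-\log\Bigl(\frac1{|S|}\sum_{u\in S}\e^{-\varphi(u,i)}\Bigr),
\]
where we write $u$ for $\{u\}$.
\end{definition}

The sets $U_t$ increase with $t$, and so $\varphi(u,i)\ge i$. If the dispatchers are the edges of a graph on $S$ and have equal rates, then the rumor process is the classical push protocol \cite{FPRU}. The flexibility does not depend on the service rates, and does not change if the arrival rates are multiplied by a constant.

\begin{example}
For isolated servers, $\varphi_G(i)=i$. For one dispatcher and $k$ servers, $\varphi_G(i)=1+k(i-1)$ when $i\ge1$. For the Power-of-$k$ policy, $\varphi_G(i)\to(k^i-1)/(k-1)$ as $|S|\to\infty$. In the first and third cases, these are precisely the exponents of $\rho$ in the classical formulas for the occupancy.
\end{example}

Our first result is a lower bound.

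\begin{theorem}\label{the:lower}
There exists $C$, depending only on $\kappa$, such that every ergodic $\kappa$-bounded network satisfies
\[
\P(X(u)\ge i)\ge\e^{-C\varphi(u,i)}\quad\text{and}\quad\E[q(i)]\ge\e^{-C\varphi_G(i)}
\]
for all $u\in S$ and $i\ge1$. Moreover, $\P(\max_uX(u)<i)\le\exp\bigl(-|S|\e^{-C\varphi_G(i)}\bigr)$.
\end{theorem}

The central result of the paper is the converse.

\begin{theorem}\label{the:upper}
Fix $\kappa$, $\sigma>1$ and $\delta\in(0,1)$. There exist $c,K>0$, depending only on these parameters, with the following property. If a network is $\kappa$-bounded and $\bX_\sigma$ is ergodic, then $\bX$ is ergodic and
\begin{equation}\label{eq:general}
\E[q(i)]\le K\bigl(\e^{-\varphi_G(i)}+\varsigma_G(\sigma,\delta)\bigr)^c\quad\text{for all}\quad i\ge1.
\end{equation}
If the network is also $(\sigma,\delta)$-unsaturated, then for all $u\in S$ and $i\ge1$,
\begin{equation}\label{eq:pointwise}
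\P(X(u)\ge i)\le\e^{-c\varphi(u,i)}\quad\text{and}\quad\E[q(i)]\le\e^{-c\varphi_G(i)}.
\end{equation}
\end{theorem}

For $i=1$, the first bound in \eqref{eq:pointwise} says that each server is idle with probability at least $1-\e^{-c}$. Hence the absence of saturation is necessary for that bound, apart from the margin $\sigma$.

We now turn to sequences of networks. Define
\[
\chi_G:=\frac1{|S|}\sum_{d\in D}\lambda(d)^2.
\]

\begin{theorem}\label{the:dich}
Consider $\kappa$-bounded networks $G_n$. Suppose that, for some fixed $\sigma>1$ and $\delta\in(0,1)$, they are ergodic with the arrival rates multiplied by $\sigma$, and $\varsigma_{G_n}(\sigma,\delta)\to0$.
\begin{enumerate}
\item[(a)] If $\liminf_n\chi_{G_n}>0$, then there exists $C$ such that $\liminf_n\E[q_n(i)]\ge\e^{-Ci}$ for all $i\ge1$.
\item[(b)] If $\chi_{G_n}\to0$, then there exist $c,K>0$ such that $\limsup_n\E[q_n(i)]\le K\e^{-c2^i}$ for all $i\ge1$.
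\end{enumerate}
\end{theorem}

Part (a) is essentially the lower bound of \cite{GF}, and part (b) is its converse. Every sequence as in the theorem has a subsequence in one of the two cases. Therefore, limiting occupancies of order $1/i!$ or $\e^{-i^2}$ are impossible for such sequences.

The doubly exponential regime itself contains many different orders. Fix $m\ge2$ and integers $r\ge b=b_1\ge\dots\ge b_m\ge1$, and let $k:=b_1+\dots+b_m$. The \emph{rack network} has $n\ge m$ racks, each with $r$ servers of unit rate. It has one dispatcher for each set of $k$ servers that consists of blocks of sizes $b_1,\dots,b_m$ lying in distinct racks. All the dispatchers have the same rate. The largest eigenvalue of
\begin{equation}\label{eq:matrix}
A:=\begin{pmatrix}1&m-1\\ b&k-b\end{pmatrix}\quad\text{is}\quad\gamma:=\frac{k-b+1+\sqrt{(k-b-1)^2+4b(m-1)}}{2}.
\end{equation}

\begin{theorem}\label{the:rack}
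Consider the rack network with load $\rho<1$. There exist $c,C,J>0$, depending only on $\rho$, $r$ and the block sizes, such that
\[
c\sum_{t=0}^{i-1}\min\{\gamma^t,\log n\}\le-\log\E[q(i)]\le C\sum_{t=0}^{i-1}\min\{\gamma^t,\log n\}
\]
for all $n\ge m$ and $i\ge1$. Moreover, $|\max_uX(u)-\log_\gamma\log n|\le J$ with probability tending to one as $n\to\infty$.
\end{theorem}

For $b=1$ we get $\gamma=k$, in agreement with the result of \cite{LM} on the longest queue under the Power-of-$k$ policy. Blocks of equal size give $\gamma=k-b+1$, and blocks of sizes $b$ and $1$ give $\gamma=1+\sqrt b$. The case $b=2$ of the latter is the default placement pattern of three replicas in \cite{HDFS}. Our last theorem shows that this example is the only intermediate behavior for symmetric networks of degree three.

\begin{theorem}\label{the:three}
Consider symmetric networks $G_n$ with unit service rates and fixed load $\rho<1$, in which every dispatcher has degree three. Suppose that
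\[
\lambda_n^*:=\max_{d}\lambda_n(d)\to\lambda^*\quad\text{and}\quad w_n^*:=\max_{u\ne v}\sum_{d\in\N(u)\cap\N(v)}\lambda_n(d)\to w^*.
\]
Then there exist $c,C>0$ such that, for all $i\ge1$,
\[
\e^{-Cg(i)}\le\liminf_{n\to\infty}\E[q_n(i)]\le\limsup_{n\to\infty}\E[q_n(i)]\le\e^{-cg(i)},
\]
where
\[
g(i):=\begin{cases}i&\text{if }\lambda^*>0,\\(1+\sqrt2)^i&\text{if }\lambda^*=0<w^*,\\3^i&\text{if }w^*=0.\end{cases}
\]
\end{theorem}

The two limits always exist along a subsequence, and $\lambda^*\le w^*$, so the cases are exhaustive. They are realized by isolated groups of three servers, the rack network with blocks of sizes two and one, and the Power-of-$3$ policy, respectively.

\section{Monotone functionals}\label{sec:mono}

We construct $\bX$ from independent Poisson processes, which together form the \emph{input}. Each server $u$ has potential departures at rate $\mu(u)$, and a potential departure is \emph{wasted} if the server is idle. For each dispatcher $d$ and each ordering of $\N(d)$, there are arrivals at rate $\lambda(d)/\deg(d)!$. Such an arrival joins the first of the shortest queues in its ordering. In Sections \ref{sec:mono}--\ref{sec:upper}, processes start empty at time zero unless stated otherwise.

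The following is a form of the known monotonicity of the model \cite{RM2,GBL}.

\begin{lemma}\label{lem:one}
Suppose that two processes have the same input and that one of them starts with one extra task. They differ by exactly one task until some potential departure is wasted in the smaller process but not in the larger one, and they coincide afterwards.
\end{lemma}

\begin{proof}
Let the extra task be at $w$. If an arrival joins $v\ne w$ in the smaller process, then it joins $v$ in the larger one. If it joins $w$ in the smaller process, then the new state of that process is the old state of the larger one, which receives one more task. A potential departure has the same effect on both processes, unless it occurs at $w$ while $w$ is idle in the smaller process.
\end{proof}

Consequently, adding arrivals or initial tasks can only increase the queues. If $\bX_\sigma$ is ergodic for some $\sigma>1$, then so is $\bX$, and
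\begin{equation}\label{eq:idle}
\P(\bX(t,u)=0)\ge\P(\bX_\sigma(t,u)=0)\ge\P(X_\sigma(u)=0)\quad\text{for all}\quad t\ge0.
\end{equation}

\begin{definition}
A measurable function $F$ of the input on a bounded time interval is a \emph{monotone functional} if adding an arrival changes $F$ by an amount in $[0,1]$, and adding a potential departure changes $F$ by an amount in $[-1,0]$.
\end{definition}

Lemma \ref{lem:one} provides two examples. One is $\sum_u(\bX(T,u)-j)^+$. The other is $-I$, where $I$ counts the wasted potential departures of each server $v$ during a prescribed bounded interval $R_v$.

The next inequality bounds exponential moments by first moments at a different load. It is closely related to the modified logarithmic Sobolev inequality for Poisson processes \cite{Wu}, but we give a direct proof.

\begin{proposition}\label{prop:comp}
Fix $\theta\ne0$. Let $\E'$ refer to the input with arrival rates multiplied by $\alpha:=(\e^\theta-1)/\theta$ and service rates multiplied by $\beta:=(1-\e^{-\theta})/\theta$. Then every monotone functional satisfies
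\[
\E\bigl[\e^{\theta F}\bigr]\le\exp\bigl(\theta\,\E'[F]\bigr).
\]
\end{proposition}

\begin{proof}
Let $\nu$ and $\nu'$ be the finite intensity measures of the two inputs. Let $\xi_s$ and $\xi'_s$ be independent Poisson processes with intensities $s\nu$ and $s\nu'$. Write $\Delta_zH(\eta):=H(\eta+\delta_z)-H(\eta)$. If $H$ grows at most exponentially in the number of points, then termwise differentiation of the Poisson series gives $\frac{d}{ds}\E[H(\xi_s)]=\int\E[\Delta_zH(\xi_s)]\,\nu(dz)$, and likewise for $\xi_s'$.

For $s\in[0,1]$, define $g_s(\eta):=\E[F(\eta+\xi'_{1-s})]$ and $\psi(s):=\E[\e^{\theta g_s(\xi_s)}]$. Then $g_s$ is a monotone functional and $\partial_sg_s=-\int\Delta_zg_s\,\nu'(dz)$. Hence
\[
\psi'(s)=\E\Bigl[\e^{\theta g_s}\Bigl(\int\bigl(\e^{\theta\Delta_zg_s}-1\bigr)\nu(dz)-\theta\int\Delta_zg_s\,\nu'(dz)\Bigr)\Bigr],
\]
where the functionals are evaluated at $\xi_s$. By convexity, $\e^{\theta x}-1\le\theta\alpha x$ for $x\in[0,1]$ and $\e^{\theta x}-1\le\theta\beta x$ for $x\in[-1,0]$. Thus $\psi'\le0$, and the claim is $\psi(1)\le\psi(0)$.
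\end{proof}

We use Proposition \ref{prop:comp} to show that servers which are not saturated cannot easily be busy together, however they are connected.

\begin{lemma}\label{lem:busy}
Consider a $\kappa$-bounded network such that $\bX_\sigma$ is ergodic, and a set $V$ of servers that are not saturated. For each $v\in V$, fix times $0\le\ell_v\le\tau_v$ and an integer $h_v\ge0$. Add $m$ deterministic arrivals to the input. The probability that every $v\in V$ is busy throughout $(\tau_v-\ell_v,\tau_v)$ and has at least $h_v$ tasks at time $\tau_v$ is at most
\[
\sigma^m\prod_{v\in V}2\e^{-c_0(\ell_v+h_v)},
\]
where $c_0\in(0,1)$ depends only on $\kappa$, $\sigma$ and $\delta$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=\log\sigma/(\kappa(\sigma-1))\le1$ and $R_v:=(\tau_v-\ell_v,\tau_v+\varepsilon h_v)$. Let $I$ count the wasted potential departures of the servers $v\in V$ during $R_v$, without the added arrivals. Apply Proposition \ref{prop:comp} to $-I$ with $\theta=\log\sigma$. Since $\alpha/\beta=\sigma$, the modified process is a time change of $\bX_\sigma$. By \eqref{eq:idle}, $\E'[I]\ge\beta\delta\sum_v\mu(v)|R_v|$. Since $\theta\beta=1-1/\sigma$, we obtain
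\[
\E\bigl[\sigma^{-I}\bigr]\le\exp\Bigl(-2c_0\sum_{v\in V}(\ell_v+h_v)\Bigr),\quad\text{where}\quad c_0:=\frac{\varepsilon\delta(1-1/\sigma)}{2\kappa}.
\]

Let $N_v$ be the number of potential departures of $v$ in $(\tau_v,\tau_v+\varepsilon h_v)$. On the event in the statement, $v$ wastes at most $(N_v-h_v)^+$ potential departures during $R_v$. The added arrivals reduce the total count by at most $m$, so almost surely on this event
\[
I\le m+\sum_{v\in V}(N_v-h_v)^+.
\]
The $N_v$ are independent, and $\E[\sigma^{(N_v-h_v)^+}]\le1+\sigma^{-h_v}\e^{\kappa\varepsilon h_v(\sigma-1)}=2$. By the Markov and Cauchy--Schwarz inequalities, the probability of the event is at most
\[
\E\Bigl[\sigma^{(m+\sum_v(N_v-h_v)^+-I)/2}\Bigr]\le\sigma^{m/2}\,2^{|V|/2}\,\E\bigl[\sigma^{-I}\bigr]^{1/2}.\qedhere
\]
\end{proof}

Finally, we record some properties of the rumor process. In a $\kappa$-bounded network,
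\begin{equation}\label{eq:rates}
\frac{\lambda(d)}{\kappa^2}\le p(v,d)\le\sum_{w\in\N(d)}p(w,d)\le\kappa\lambda(d)\quad\text{and}\quad\sum_{d\in\N(v)}\lambda(d)\le\kappa^2,
\end{equation}
where $(d,v)\in E$ in the first chain of inequalities. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:rumor}
The rumor process has the following properties.
\begin{enumerate}
\item[(a)] $\varphi(U,i+1)=|U|-\log\rE_U[\e^{-\varphi(U_1,i)}]$.
\item[(b)] If $W\subset U\cup V$, then $\varphi(W,i)\le\varphi(U,i)+\varphi(V,i)$.
\item[(c)] In a $\kappa$-bounded network, $\sum_{u\in S}\rP_u(w\in U_t)\le\kappa^{3t}$ for all $w\in S$ and $t\ge0$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem \ref{the:lower}}\label{sec:lower}

We build a long queue by running the rumor backwards in time. Say that an arrival is \emph{led} by the first server in its ordering. The arrivals led by $v$ form a Poisson process of rate $a(v)$, independently over $v$. Their dispatchers are independent with law $p(v,\cdot)$.

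Call $(j-1,j]$ the $j$th slot. Let $d(v,j)$ be the dispatcher of the first arrival led by $v$ in that slot. If there is no such arrival, draw $d(v,j)$ independently from $p(v,\cdot)$. The variables $d(v,j)$ are then independent of each other, of the arrival times and of the potential departures. Start a rumor process at $u$, and let $v\in U_t$ pick $d(v,i-t)$ in round $t<i$.

Consider the event that, for all $1\le j\le i$, every $v\in U_{i-j}$ leads an arrival in slot $j$ and has no potential departures in slots $j$ and $j+1$. Given the picks, its probability is at least $\e^{-CM_i}$, where
\[
C:=2\kappa-\log(1-\e^{-1/\kappa})\ge1.
\]

We claim that on this event each $v\in U_{i-j}$ has at least $j$ tasks throughout $[j,j+1]$, whatever the initial state. This is trivial for $j=0$. Suppose that it holds for $j-1$, and let $v\in U_{i-j}$. Since $\N(d(v,j))\subset U_{i-j+1}$, the first arrival led by $v$ in slot $j$ finds at least $j-1$ tasks at all its compatible servers. Either $v$ already has at least $j$ tasks, or it has exactly $j-1$ and receives the arrival. It then loses no tasks before time $j+1$, which proves the claim.

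By a shift in time and Jensen's inequality,
\begin{equation}\label{eq:transient}
\P(\bX(T,u)\ge i)\ge\rE_u\bigl[\e^{-CM_i}\bigr]\ge\e^{-C\varphi(u,i)}\quad\text{for all}\quad T\ge i.
\end{equation}
Letting $T\to\infty$ gives the first bound. Averaging over $u$ and applying Jensen's inequality again gives the second.

For the last bound, apply Proposition \ref{prop:comp} with $\theta=-1$ to $F:=\sum_u(\bX(T,u)-i+1)^+$. The modified network is $2\kappa$-bounded and has the same rumor process. After increasing $C$, \eqref{eq:transient} therefore gives $\E'[F]\ge|S|\e^{-C\varphi_G(i)}$ for $T\ge i$. Hence
\[
\P\bigl(\max_u\bX(T,u)<i\bigr)\le\E\bigl[\e^{-F}\bigr]\le\exp\bigl(-|S|\e^{-C\varphi_G(i)}\bigr).
\]
Letting $T\to\infty$ completes the proof.

\section{Proof of Theorem \ref{the:upper}}\label{sec:upper}

All the constants in this section depend only on $\kappa$, $\sigma$ and $\delta$. Let $c_0$ be as in Lemma \ref{lem:busy} and set $B:=2\sigma\kappa^2/c_0$. Choose an integer $L\ge1$ so large that
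\begin{equation}\label{eq:L}
\varepsilon_L:=\frac{2\e^{-c_0L}}{\e^{c_0/2}-1}\quad\text{satisfies}\quad2\varepsilon_L\le1\quad\text{and}\quad B\bigl[(1+2\varepsilon_L)^\kappa-1\bigr]\le\frac12.
\end{equation}
Fix an order on $S$, a time $T>0$, an integer $i\ge1$ and a server $u$ that is not saturated. We bound the probability of the event $\mathcal A:=\{\bX(T,u)\ge L+i\}$.

\subsection{Construction of the witness}

On $\mathcal A$, we define sets $V_t$ and times $\tau_t(v)$ such that
\begin{equation}\label{eq:inv}
\bX(\tau_t(v)-,v)\ge L+i-t\quad\text{for all}\quad v\in V_t.
\end{equation}
Start with $V_0:=\{u\}$ and $\tau_0(u):=T$; almost surely there is no jump at $T$.

For $v\in V_t$, let $\tau_{t+1}(v)$ be the last time strictly before $\tau_t(v)$ at which an arrival raised the queue of $v$ to $L+i-t$. We call this arrival the \emph{pick} of $v$ in round $t$, and denote its dispatcher by $d_t(v)$. Set
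\[
V_{t+1}:=\bigcup_{v\in V_t}\N(d_t(v)).
\]
For $w\in V_{t+1}\setminus V_t$, let $v$ be the first server in $V_t$ such that $w\in\N(d_t(v))$. We call $w$ a \emph{child} of the pick of $v$ in round $t$, and set $\tau_{t+1}(w):=\tau_{t+1}(v)$. Since the pick joined a shortest queue, \eqref{eq:inv} holds for $t+1$.

We stop at the first $t_*$ such that $t_*=i$ or $V_{t_*}$ contains a saturated server. The \emph{trace} is $\Omega:=(d_t(v):t<t_*,\ v\in V_t)$, and $|\Omega|$ denotes the number of picks. Let $\zeta$ be the first $t$ such that the set $U_t$ of the rumor process contains a saturated server. Then $\Omega$ is a possible record of the picks of the rumor process in its first $i\wedge\zeta$ rounds.

Let $V:=V_{t_*-1}$. For $v\in V$, let $n(v)\ge1$ be the number of picks of $v$. Let $\tau(v):=\tau_t(v)$ for the first $t$ such that $v\in V_t$. The construction has the following properties.
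\begin{itemize}
\item No server in $V$ is saturated, and $|\Omega|=\sum_{v\in V}n(v)$.
\item The picks are distinct arrivals, since an arrival joins only one queue at one level.
\item Each $v\in V$ is busy from the time of its earliest pick until $\tau(v)$, and it has at least $L+n(v)$ tasks at time $\tau(v)$.
\item For $v\ne u$, the time $\tau(v)$ is the time of the pick of which $v$ is a child.
\end{itemize}

Suppose that we retain some of the picks, including all those that have a child in $V$. The resulting \emph{description} records, for each $v\in V$, the number $n(v)$ and the list of its retained picks in reverse order of time, each with its dispatcher and its set of children in $V$. It does not record any times. We claim that a given description occurs with probability at most
\begin{equation}\label{eq:descr}
\prod_{\text{retained picks}}\frac{\sigma\lambda(d)}{c_0}\ \prod_{v\in V}2\e^{-c_0(L+n(v))},
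\end{equation}
where $d$ is the dispatcher of the pick.

We use the multivariate Mecke equation \cite[Theorem 4.4]{LP}. For a Poisson process $\xi$ with intensity $\nu$ and a function $f\ge0$, it states that the expected sum of $f(z_1,\dots,z_m,\xi)$ over the $m$-tuples of distinct points of $\xi$ is
\[
\int\E\bigl[f(z_1,\dots,z_m,\xi+\delta_{z_1}+\dots+\delta_{z_m})\bigr]\,\nu(dz_1)\cdots\nu(dz_m).
\]

Let $m$ be the number of retained picks. Define the \emph{gap} of a retained pick of $v$ as the time from it to the next retained pick of $v$, or to $\tau(v)$ if there is none. Given the description, the gaps determine the times of the retained picks through a triangular linear change of variables with unit Jacobian. If $\ell_v$ is the sum of the gaps of $v$, then $v$ is busy throughout $(\tau(v)-\ell_v,\tau(v))$.

Therefore, the description can occur only if there are $m$ distinct arrivals, at the prescribed dispatchers, for which the event of Lemma \ref{lem:busy} holds with $\tau_v=\tau(v)$ and $h_v=L+n(v)$. We bound the expected number of such tuples by the Mecke equation and Lemma \ref{lem:busy}. Summing over the orderings gives a factor $\lambda(d)$ for each pick, and integrating $\e^{-c_0x}$ over each gap $x>0$ gives a factor $1/c_0$. This proves \eqref{eq:descr}.

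\subsection{Small witnesses}

First we retain all the picks. Since $|V|\le|\Omega|$, it follows from \eqref{eq:descr} and \eqref{eq:rates} that every possible trace $\omega$ satisfies
\[
\P(\mathcal A,\ \Omega=\omega)\le B^{|\omega|}\prod_{t,v}p(v,d_t(v)).
\]
The product is the probability that the stopped rumor process makes exactly the picks in $\omega$. Summing over the traces with $|\omega|\le x$, we obtain
\begin{equation}\label{eq:small}
\P(\mathcal A,\ |\Omega|\le x)\le B^x\,\rP_u(M_{i\wedge\zeta}\le x)\quad\text{for all}\quad x\ge0.
\end{equation}

\subsection{Large witnesses}

The factor $B^x$ makes \eqref{eq:small} useless for large $x$. To handle large witnesses, we retain only the picks that have a child in $V$. The description is then a tree rooted at $u$. Give each pick the weight $\sigma\lambda(d)/c_0$, give each server the weight $2\e^{-c_0L-c_0n(v)/2}$, and let the weight of the tree be the product. By \eqref{eq:descr}, $\E[\e^{c_0|\Omega|/2};\mathcal A]$ is at most the total weight of all these trees.

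Let $W_j$ be the maximum over the roots of the total weight of the trees with at most $j$ generations, now allowing repeated servers, and let $W_0:=0$. Summing the weight of the root $v$ over $n(v)\ge1$ gives $\varepsilon_L$. The root has a finite list of picks. Each of them consists of a dispatcher $d\in\N(v)$ and a \emph{nonempty} subset of $\N(d)$, whose elements are the roots of subtrees. By \eqref{eq:rates},
\[
W_{j+1}\le\varepsilon_L\sum_{l=0}^\infty\Bigl(B\bigl[(1+W_j)^\kappa-1\bigr]\Bigr)^l.
\]
Induction and \eqref{eq:L} give $W_j\le2\varepsilon_L\le1$ for all $j$. Thus, with $c_1:=c_0/2$,
\begin{equation}\label{eq:large}
\P(\mathcal A,\ |\Omega|>x)\le\e^{-c_1x}\quad\text{for all}\quad x\ge0.
\end{equation}

\subsection{Combining the bounds}

Fix a level $j\ge1$ and let $i:=(j-L)^+$. Adding \eqref{eq:small} and \eqref{eq:large} and letting $T\to\infty$, we get
\[
\P(X(u)\ge j)\le\e^{-c_1x}+B^x\bigl[\rP_u(M_i\le x)+\rP_u(\zeta\le x)\bigr].
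\]
Here we used $M_\zeta\ge\zeta$. The bound is trivial if $i=0$ or $u$ is saturated, so it holds for all $j$ and $u$.

Since $|U_{t+1}|\le\kappa|U_t|$, we have $M_{t+1}\le1+\kappa M_t$. Hence $M_j\le H(M_i+1)$ with $H:=(\kappa+1)^L$. By Markov's inequality and Lemma \ref{lem:rumor}(c), respectively,
\[
\rP_u(M_i\le x)\le\e^{H(x+1)-\varphi(u,j)}\quad\text{and}\quad\frac1{|S|}\sum_{u\in S}\rP_u(\zeta\le x)\le\kappa^{3x}\varsigma_G(\sigma,\delta).
\]
With $K_1:=B\e^H\kappa^3$ and $z:=\e^{-\varphi_G(j)}+\varsigma_G(\sigma,\delta)$, we conclude that
\[
\E[q(j)]\le\e^{-c_1x}+K_1^{x+1}z\quad\text{for all}\quad x\ge0.
\]
If $z\le1$, then we take $x=\log(1/z)/(c_1+\log K_1)$ and obtain
\[
\E[q(j)]\le(1+K_1)z^{c_2},\quad\text{where}\quad c_2:=\frac{c_1}{c_1+\log K_1}.
\]
This bound is trivial if $z>1$, so \eqref{eq:general} holds.

If the network is unsaturated, then $\zeta=\infty$. The same computation, without averaging over $u$, gives $\P(X(u)\ge j)\le(1+K_1)\e^{-c_2\varphi(u,j)}$. Also, $\P(X(u)\ge j)\le1-\delta$ by \eqref{eq:idle}. Choose $\eta\in(0,1)$ such that $(1-\delta)^{1-\eta}(1+K_1)^\eta\le1$. The weighted geometric mean of the two bounds gives the first inequality in \eqref{eq:pointwise} with $c:=\eta c_2\le1$, and the second follows from Jensen's inequality. Finally, \eqref{eq:general} remains true with this smaller exponent. This completes the proof.

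\section{Proofs of Theorems \ref{the:dich}, \ref{the:rack} and \ref{the:three}}\label{sec:cons}

The networks in Theorems \ref{the:rack} and \ref{the:three} are symmetric, so they are unsaturated by Proposition \ref{prop:unsat}, and they are $\kappa$-bounded for a fixed $\kappa$. By Theorems \ref{the:lower} and \ref{the:upper}, in all three proofs it is enough to estimate the flexibility. The constants below may change from line to line, but do not depend on $n$ or $i$. When we reveal the picks one at a time, a server counts as informed as soon as it belongs to a picked neighborhood.

\begin{proof}[Proof of Theorem \ref{the:dich}]
Call a dispatcher \emph{heavy} if $\lambda(d)\ge\eta$.

For (a), suppose that $\chi_G\ge\chi_0>0$ and take $\eta:=\chi_0/(2\kappa)$. Let $S'$ be the set of servers compatible with a heavy dispatcher. The total arrival rate is at most $\kappa|S|$, and that of the heavy dispatchers is at most $\sum_{u\in S'}a(u)\le\kappa|S'|$. Since $\lambda(d)\le\kappa^2$ for all $d$,
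\[
\chi_0\le\eta\kappa+\kappa^3|S'|/|S|,\quad\text{and so}\quad|S'|/|S|\ge\chi_0/(2\kappa^3).
\]
Let $u\in S'$ be compatible with the heavy dispatcher $d$. By \eqref{eq:rates}, all the picks in the first $i$ rounds equal $d$ with probability at least $(\eta/\kappa^2)^{\kappa i}$, and then $M_i\le\kappa i$. Thus $\varphi_G(i)\le Ci$, and Theorem \ref{the:lower} applies.

For (b), fix $i$, take $\eta:=\sqrt{\chi_G}$ and start the rumor at a uniformly random server. The heavy dispatchers have total rate at most $|S|\chi_G/\eta$. By \eqref{eq:rates} and Lemma \ref{lem:rumor}(c), the expected number of heavy picks in the first $i$ rounds is at most $i\kappa^{3i+1}\eta$.

Reveal the picks of these rounds one at a time. At most $\kappa^i$ servers are informed, so at most $2^{\kappa^i}$ dispatchers have all their servers informed. The conditional probability that the next pick is not heavy and informs no new server is therefore at most $2^{\kappa^i}\kappa\eta$. Hence, with probability tending to one, every pick informs a new server. In that case $|U_t|\ge2^t$ for $t\le i$. We conclude that $\liminf_n\varphi_{G_n}(i)\ge2^i-1$, and \eqref{eq:general} applies.
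\end{proof}

\begin{proof}[Proof of Theorem \ref{the:rack}]
Let $\Sigma_i:=\sum_{t<i}\min\{\gamma^t,\log n\}$. We prove that $c\Sigma_i\le\varphi(u,i)\le C\Sigma_i$.

\emph{Upper bound.} Let $f_i(s)$ be the flexibility at level $i$ of a set of $s\le b$ servers in one rack. Define $x_i:=f_i(b)$ and $y_i:=f_i(b_2)+\dots+f_i(b_m)$. Extend a set of $s$ servers in a rack to a set $Q$ of $b$ servers in that rack. Each of the $s$ servers picks a dispatcher having $Q$ as a block with probability at least $(b/k)/\binom{r-1}{b-1}$. If they all do, then $U_1$ is the union of $Q$ and $s$ blocks of each of the sizes $b_2,\dots,b_m$. By Lemma \ref{lem:rumor}(a) and (b), $f_{i+1}(s)\le C+x_i+sy_i$. Hence
\[
x_{i+1}\le C+x_i+by_i\quad\text{and}\quad y_{i+1}\le C+(m-1)x_i+(k-b)y_i.
\]
The matrix of this recursion is the transpose of the positive matrix $A$, and $x_0=y_0=0$. It follows that every dispatcher satisfies $\varphi(\N(d),j)\le x_j+y_j\le C\sum_{t<j}\gamma^t$.

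Let $j$ be the number of indices $t<i$ such that $\gamma^t<\log n$, and fix $d\in\N(u)$. There are at most $(nr)^k$ dispatchers. Thus all the picks in the first $i-j$ rounds equal $d$ with probability at least $(nr)^{-k^2(i-j)}$. Therefore,
\[
\varphi(u,i)\le C(i-j)\log n+\varphi(\N(d),j)\le C\Sigma_i.
\]

\emph{Lower bound.} Let $N_t:=|U_t|$, and let $F_t$ be the number of racks that meet $U_t$. Each pick involves $m-1$ \emph{remote} racks besides that of the picking server. Call round $t$ \emph{regular} if the remote racks of all its picks are distinct and do not meet $U_t$. In a regular round, $F_{t+1}=F_t+(m-1)N_t$.

Consider a rack with $s$ informed servers in such a round. The first of their picks accounts for $k$ servers of $U_{t+1}$. Each of the others accounts for at least $k-b$ further servers, in its remote racks. The total is at least $b+(k-b)s$, so $N_{t+1}\ge bF_t+(k-b)N_t$. Thus a regular round multiplies the column vector $(F_t,N_t)$ by at least $A$, and the other rounds do not decrease it. After $j$ regular rounds, we have $N_t\ge c\gamma^j$.

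The remote racks of a pick form a uniformly random subset of the other $n-1$ racks. Given the past, round $t$ is therefore irregular with probability at most $m^2N_t^2/(n-1)$. If $N_t\le\log n$, then this is at most $K/\sqrt n$ for a constant $K$. Let $Y$ count the irregular rounds $t<i$ with $N_t\le\log n$. By successive conditioning, $\rE_u[n^{Y/2}]\le(1+K)^i$.

Each irregular round contributes at least $\frac12\log n$ to $M_i+\frac12Y\log n$. The regular rounds contribute at least $c,c\gamma,c\gamma^2,\dots$ in turn. Hence $M_i+\frac12Y\log n\ge c\Sigma_i$, and so
\[
\varphi(u,i)\ge c\Sigma_i-i\log(1+K).
\]
Since $\varphi(u,i)\ge i$, this gives $\varphi(u,i)\ge c\Sigma_i$ with a smaller constant.

\emph{Longest queue.} By Theorem \ref{the:upper} with a union bound, and by Theorem \ref{the:lower},
\[
\P\bigl(\max_uX(u)\ge i\bigr)\le nr\,\e^{-c\Sigma_i}\quad\text{and}\quad\P\bigl(\max_uX(u)<i\bigr)\le\exp\bigl(-nr\,\e^{-C\Sigma_i}\bigr).
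\]
If $i\ge\log_\gamma\log n+J$, then $\Sigma_i\ge(J-1)\log n$ for large $n$. If $i\le\log_\gamma\log n-J$, then $\Sigma_i\le\gamma^{-J}\log n/(\gamma-1)$. For a large constant $J$, the respective probabilities tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:three}]
Here $p(v,d)=\lambda(d)/(3\rho)$. For $x\ne v$, let $\pi(v,x)$ be the probability that the dispatcher picked by $v$ is compatible with $x$. Then $\pi(v,x)=\pi(x,v)\le w_n^*/(3\rho)$ and $\sum_{x\ne v}\pi(v,x)=2$.

If $\lambda^*>0$, then by symmetry every server is compatible with a dispatcher of rate $\lambda_n^*$. As in the proof of Theorem \ref{the:dich}(a), $i\le\varphi(u,i)\le Ci$ for large $n$. If $w^*=0$, then for fixed $i$ every pick in the first $i$ rounds informs two new servers with probability tending to one. Thus $\varphi(u,i)\to(3^i-1)/2$.

Suppose now that $\lambda^*=0<w^*$, and let $\gamma:=1+\sqrt2$. Let $x_i$ be the flexibility of a pair of servers that attains $w_n^*$, and let $y_i$ be that of a single server. For large $n$, each member of the pair picks a dispatcher compatible with both members with probability bounded away from zero. By Lemma \ref{lem:rumor}(a) and (b),
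\[
x_{i+1}\le C+x_i+2y_i\quad\text{and}\quad y_{i+1}\le C+x_i+y_i.
\]
Hence $\varphi(u,i)=y_i\le C\gamma^i$.

For the reverse inequality we need a substitute for the racks. Fix $i\ge1$ and $\varepsilon\in(0,1)$. Define a decreasing sequence by $\eta_0:=1$ and $\eta_{j+1}:=\varepsilon(1+2/\eta_j)^{-2i}$, and let $J:=\lceil2/\varepsilon\rceil$. By the pigeonhole principle, for each $n$ there exists $j<J$ such that
\[
\sum_{x\,:\,\eta_{j+1}\le\pi(v,x)<\eta_j}\pi(v,x)\le\varepsilon.
\]
By symmetry, the same $j$ works for all $v$. Let $\Gamma$ be the graph on $S$ that joins $v$ and $x$ if $\pi(v,x)\ge\eta_j$. Its degrees are at most $2/\eta_j$, so its balls of radius $2i$ contain at most $\varepsilon/\eta_{j+1}$ servers.

Reveal the picks of the first $i$ rounds one at a time. In a pick made by $v$, call a server \emph{remote} if it is neither $v$ nor adjacent to $v$ in $\Gamma$. Call the pick \emph{good} if it contains a remote server, and each of its remote servers is at $\Gamma$-distance greater than $2i$ from all the previously informed servers. Given the past, a pick fails to be good with probability at most
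\[
\frac{(2/\eta_J)^2\lambda_n^*}{3\rho}+\varepsilon+3^i\varepsilon.
\]
The first term covers the picks without remote servers. The second covers the remote servers with $\pi(v,x)\ge\eta_{j+1}$. The third covers the servers with $\pi(v,x)<\eta_{j+1}$ that lie within distance $2i$ of one of the at most $3^i$ informed servers.

Suppose that all the picks are good, and group the informed servers into families. The server $u$ founds the first family. In each pick, the remote servers found one new family, and the other servers join the family of the picking server. Every member of a family is within distance $i$ of one of its founders, and founders of different families are more than $2i$ apart. Hence the families are disjoint.

Let $F_t$ be the number of families in $U_t$ and let $N_t:=|U_t|$. Then $F_{t+1}=F_t+N_t$. The picks of a family of size $s$ account for at least $3+(s-1)$ servers of $U_{t+1}$, so $N_{t+1}\ge2F_t+N_t$. Consequently,
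\[
\sqrt2F_{t+1}+N_{t+1}\ge\gamma\bigl(\sqrt2F_t+N_t\bigr).
\]
Since $F_0=N_0=1$ and $F_t\le N_t$, we get $N_t\ge\gamma^t$. There are at most $3^i$ picks and $\lambda_n^*\to0$, so
\[
\limsup_{n\to\infty}\e^{-\varphi(u,i)}\le\e^{-\gamma^{i-1}}+3^i(1+3^i)\varepsilon.
\]
Letting $\varepsilon\to0$ gives $\liminf_n\varphi(u,i)\ge\gamma^{i-1}$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded networks without saturated servers, the growth of a rumor determines the steady-state queue length tails up to constant factors in the exponent. The geometric lower bounds of \cite{GF} correspond to rumors that can be confined to a bounded set at a bounded cost per round. The Power-of-$k$ policy corresponds to rumors that multiply by $k$ in every round, and correlated placements give the intermediate growth rates.

Our constants do not match, and they deteriorate as the load approaches one or the degrees of the dispatchers grow. The bounds therefore do not describe heavy traffic or dispatchers with diverging degrees. We have also verified the absence of saturation only in the cases of Proposition \ref{prop:unsat}. A combinatorial criterion for general networks remains open.

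\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:unsat}]
In both cases of (a) we have $a(u)\le\rho\mu(u)$ for all $u$, which implies \eqref{eq:stab}. Thus $\bX_\sigma$ is ergodic in (a) and (b). In (a), the stationary rate at which tasks join $u$ is at most $\sigma\rho\mu(u)$, by symmetry in the first case and directly in the second. This rate equals $\mu(u)\P(X_\sigma(u)>0)$, which proves (a).

For (b), the max-flow min-cut theorem and \eqref{eq:stab} give a splitting of each $\lambda(d)$ over $\N(d)$ such that every server $u$ receives at most $\rho\mu(u)$. A minimum is at most any weighted average, so the drift of $\sum_ux(u)^2$ under $\bX_\sigma$ is at most
\[
\sum_u\mu(u)\bigl[\sigma\rho(2x(u)+1)+1-2x(u)\bigr]\le2\sum_u\mu(u)\bigl[1-(1-\sigma\rho)x(u)\bigr].
\]
The Foster--Lyapunov moment bound gives $\sum_u\E[X_\sigma(u)]\le\kappa^2|S|/(1-\sigma\rho)$. The means are constant on orbits, so $\E[X_\sigma(u)]\le y:=\kappa^2/(\eta(1-\sigma\rho))$ for all $u$.

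By \eqref{eq:rates} and the balance of the flows between consecutive levels, $\P(X_\sigma(u)=j+1)\le\sigma\kappa^3\,\P(X_\sigma(u)=j)$. Therefore,
\[
\frac12\le\P(X_\sigma(u)\le2y)\le\P(X_\sigma(u)=0)\sum_{0\le j\le2y}(\sigma\kappa^3)^j,
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rumor}]
Part (a) is the Markov property.

For (b), run independent rumor processes $U_t$ and $V_t$ from $U$ and $V$. Construct a third process $W_t$ from $W$ as follows. A server $v\in W_t$ copies its pick in the first process if $v\in U_t$, and its pick in the second process otherwise. By induction $W_t\subset U_t\cup V_t$, so this is well defined, and $W_t$ is a rumor process. Its number of picks is at most the sum of those of the two independent processes, which proves (b).

For (c), let $m_t:=\max_w\sum_u\rP_u(w\in U_t)$, so that $m_0=1$. We have $w\in U_{t+1}$ only if some $v\in U_t$ picks a dispatcher in $\N(w)$. By \eqref{eq:rates},
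\[
m_{t+1}\le m_t\max_w\sum_{d\in\N(w)}\sum_{v\in\N(d)}p(v,d)\le\kappa^3m_t.\qedhere
\]
\end{proof}

\end{document}
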